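# Extremality and Monotone Thresholds in the Square Wave Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The square wave perceptron (SWP) is a binary perceptron whose activation changes sign at the multiples of a parameter $\delta$. We ask what distinguishes it from other oscillating activations, and show that it solves an isoperimetric problem. Define the *bias* of an activation as the largest imbalance of the labels that can be produced by shifting its argument. Every balanced activation has the same bias as exactly one square wave.

First, in the storage setting, this square wave is, up to sign, the unique minimizer of the capacity among activations with that bias. It also has the largest first-moment overlap gap thresholds.

Second, in the teacher-student setting, it is the unique maximizer of the number of examples needed to identify the teacher, among almost everywhere continuous activations with that bias.

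It follows that the capacity of the SWP is strictly decreasing in $\delta$ and that its teacher threshold is strictly increasing. The storage proof uses no formula for the capacity and does not assume replica symmetry.

## 1. Introduction

A binary perceptron consists of an activation $\varphi:\mathbb R\to\{\pm1\}$ and weights $w\in\Sigma_N=\{\pm1\}^N$. It fits an association $(x,y)$ when $y=\varphi(w\cdot x/\sqrt N)$. We draw $P$ independent standard Gaussian inputs, and call $w$ a solution if it fits all $P$ associations. Activations are Borel functions, identified when they agree almost everywhere. We assume that they are *balanced*: $\mathbb E\varphi(Z)=0$, where $Z$ always denotes a standard Gaussian. The labels are generated in one of two ways.

- In the *storage* setting they are independent uniform signs. Let $M_N$ be the largest $P$ for which the first $P$ associations have a solution. We will see that $M_N/N$ concentrates around its mean $\alpha_{c,N}(\varphi)$. The capacity is $\alpha_c(\varphi)=\liminf_N\alpha_{c,N}(\varphi)$. All our statements also hold with the upper limit.
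- In the *teacher-student* setting they are produced by a uniformly random $w^*\in\Sigma_N$. The teacher threshold $\alpha_T(\varphi)$ is the infimum of the $\alpha$ such that, for $P=\lfloor\alpha N\rfloor$, all solutions belong to $\{\pm w^*\}$ with high probability (w.h.p.).

For $\varphi=\mathrm{sgn}$, Krauth and Mézard [2] predicted $\alpha_c\approx0.833$. This was proved in [3, 4] under numerical conditions, for which [5] gives a computer-assisted verification. The teacher threshold is $\alpha_T\approx1.25$ [6]. Replica calculations show that a non-monotone activation can bring both values to $1$ [7].

Benedetti et al. [1] studied the square waves
$$\varphi_\delta(h)=\mathrm{sgn}\,\sin(\pi h/\delta),\qquad \varphi_\infty=\mathrm{sgn},$$
with an overall sign that plays no role here. They found that the overlap gap property (OGP) appears at arbitrarily low density when $\delta$ is small. Their numerical replica-symmetric curves for $\alpha_c$ and $\alpha_T$ move monotonically towards $1$ as $\delta$ decreases. This monotonicity has no evident coupling proof: for every $\delta$ a constraint holds with probability $1/2$, and the constraints for different $\delta$ are not nested.

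In this paper we ask whether the square wave is just a convenient example, or whether it has a distinguished place among all activations. To measure how much an activation oscillates, define its **bias**
$$b(\varphi)=\sup_{\theta\in\mathbb R}|\mathbb E\varphi(Z+\theta)|\in(0,1].$$
For a Brownian motion $B$, the reflection principle gives
$$b_\delta:=b(\varphi_\delta)=\Pr\Big[\max_{t\le1}|B_t|<\delta/2\Big].$$
Thus $\delta\mapsto b_\delta$ is an increasing bijection from $(0,\infty]$ to $(0,1]$, and every activation has the bias of exactly one square wave.

**Theorem 1.** *Let $0<\delta\le\infty$, and let $\varphi\ne\pm\varphi_\delta$ be a balanced activation with $b(\varphi)\le b_\delta$.*

*(a) There is $c>0$ such that $\alpha_{c,N}(\varphi)\ge\alpha_{c,N}(\varphi_\delta)+c$ for all large $N$.*

*(b) In the storage setting, for all $N,P,m$ and $q\in[0,1)$, the expected number of $m$-tuples of solutions at mutual overlap $q$ is no larger for $\varphi$ than for $\varphi_\delta$.*

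*(c) If $\varphi$ is continuous almost everywhere, then $\alpha_T(\varphi)<\alpha_T(\varphi_\delta)$.*

The bias condition holds for every faster square wave. It also holds for every $2\delta$-periodic activation that takes each value on half of a period, because the periodic heat kernel is symmetric and decreasing. Periodicity is not required.

**Corollary 2.** *On $(0,\infty]$, the function $\alpha_c(\varphi_\delta)$ is strictly decreasing and $\alpha_T(\varphi_\delta)$ is strictly increasing. Both tend to $1$ as $\delta\to0$. In particular, for every finite $\delta$,*
$$\alpha_c(\mathrm{sgn})<\alpha_c(\varphi_\delta)<1<\alpha_T(\varphi_\delta)<\alpha_T(\mathrm{sgn}).$$

By Theorem 1, the same limits hold along any sequence of activations whose bias tends to zero, assuming a.e. continuity for $\alpha_T$.

A variational formula for the free energy with bounded potentials was obtained recently in [8]; see also [9]. We do not use it. To our knowledge, neither the extremality at finite $\delta$ nor the monotonicity in $\delta$ has been proved before.

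Our main tool is a Gaussian inequality in which square waves replace half-spaces. Its case $\delta=\infty$ is contained in Borell's noise stability theorem [10] and Neeman's extension to several variables [11], and [12] gives the version for entropy. Our proof compares martingales, as in [13, 14]. It rests on a Kolmogorov-type comparison theorem, whose sup-norm part for variation diminishing convolutions appears in [15]. Periodic stripes also arise in a different noise stability problem, posed by Khot and Moshkovitz [16]. We pass to the perceptron by exchanging constraints one at a time, using ultrametricity [21, 22].

Section 2 proves the Gaussian inequality. Section 3 treats storage and Section 4 the teacher-student problem. Three technical proofs are given in the appendices.

## 2. Comparison with the Square Wave

Fix $\delta$ and a balanced $\varphi$ with $b(\varphi)\le b_\delta$.

### 2.1 The Smoothed Activations

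Let $T_sf(h)=\mathbb Ef(h+\sqrt s Z)$, and set
$$u_s=T_s\varphi_\delta,\qquad v_s=T_s\varphi .$$
Balance means that $u_1(0)=v_1(0)=0$. Let $I=(-\delta/2,\delta/2)$, and let $p_s(h,h')$ be the transition density of Brownian motion killed on leaving $I$.

The function $u_s$ is odd and invariant under reflection in the endpoints of $I$. The method of images gives $u_s'=2p_s(0,\cdot)>0$ on $I$. Hence, for $s>0$, $u_s$ maps $I$ onto the interior of
$$J_s=[-\|u_s\|_\infty,\|u_s\|_\infty].$$
Define $\sigma_s$ on $J_s$ by $\sigma_s(u_s)=|u_s'|$, with value zero at the endpoints.

**Lemma 3.** *If $|f|\le1$ and $\|T_1f\|_\infty\le b_\delta$, then for $0<s\le1$ the function $T_sf$ takes values in $J_s$, and $|(T_sf)'|\le\sigma_s(T_sf)$.*

The proof is in Appendix A. In particular,
$$D_s:=\sigma_s(v_s)^2-(v_s')^2\ge0 .$$

**Lemma 4.** *Let $0\le s<t\le1$, and let $F$ be convex and Lipschitz on $J_s$. Define $F_t$ on $J_t$ by $F_t(u_t)=T_{t-s}[F(u_s)]$. Then $F_t$ is convex and Lipschitz, it is nondecreasing if $F$ is, and*
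$$T_{t-s}[F(v_s)]\le F_t(v_t).$$
*If $s>0$, then more precisely*
$$F_t(v_t)-T_{t-s}[F(v_s)]\ \ge\ \frac12\int_s^tT_{t-r}\big[F_r''(v_r)D_r\big]\,dr, \tag{1}$$
*where the integrand is read as zero when $v_r$ is an endpoint of $J_r$.*

*Proof.* Reflection symmetry shows that $F_t$ is well defined. If $s=0$, then $u_0$ and $v_0$ take only the values $\pm1$. We may then take $F$ affine, and equality holds.

Let $s>0$. The function $F'(u_s)u_s'$ is odd under reflection in the endpoints of $I$. Differentiating the definition of $F_t$ therefore gives, for $h\in I$,
$$F_t'(u_t(h))=\frac{\int_Ip_{t-s}(h,h')\,F'(u_s(h'))\,u_s'(h')\,dh'}{\int_Ip_{t-s}(h,h')\,u_s'(h')\,dh'} .$$
This is an average of the bounded nondecreasing function $F'(u_s)$. By the Karlin–McGregor formula [23], $\det[p_{t-s}(h_i,h_j')]_{i,j\le2}\ge0$ when $h_1<h_2$ and $h_1'<h_2'$. The averaging measure therefore increases stochastically with $h$. This proves the stated properties of $F_t$.

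Both $u_r$ and $F_r(u_r)$ solve the heat equation, so $\partial_rF_r=\frac12\sigma_r^2F_r''$ in the interior of $J_r$. For $0<\lambda<1$, the function $\lambda v_r$ takes values in that interior, and
$$\Big(\partial_r-\tfrac12\partial_h^2\Big)F_r(\lambda v_r)=\tfrac12F_r''(\lambda v_r)\big[\sigma_r(\lambda v_r)^2-(\lambda v_r')^2\big].$$
The right side is nonnegative by Lemma 3 applied to $\lambda\varphi$. The function $F_r(\lambda v_r)$ is bounded and continuous up to $r=s$, where $F_s=F$. Itô's formula, with localization, gives the analogue of (1) for $\lambda v$. Let $\lambda\uparrow1$ and use Fatou's lemma. ∎

### 2.2 Clones at Ultrametric Overlaps

Let $(g_1,\dots,g_n)$ be centered Gaussian with unit variances and covariance $Q$. Let $y$ be an independent uniform sign, and define
$$\pi_\varphi(Q)=\Pr[\varphi(g_i)=y\text{ for all }i].$$
This is the probability that $n$ configurations with overlaps $Q_{ij}=w^i\cdot w^j/N$ all fit a random association. By the symmetry of $y$, it is also the probability that they all fail to fit it. It is continuous in $Q$, since $\varphi$ can be approximated by continuous functions in Gaussian $L^1$.

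For $n=2$ and $Q_{12}=q$, we have $\pi_\varphi=(1+C_\varphi(q))/4$, where
$$C_\varphi(q)=\mathbb E\,\varphi(g_1)\varphi(g_2)=\sum_{k\ge1}\hat\varphi_k^{\,2}q^k$$
and $\hat\varphi_k$ are the Hermite coefficients. Write $\pi_\delta$ and $C_\delta$ for the square wave, and put $\Delta=C_\delta-C_\varphi$.

Call $Q$ *ultrametric* if its entries are nonnegative and $Q_{ij}\ge\min(Q_{ik},Q_{jk})$ for all $i,j,k$.

**Proposition 5.** *(i) If $Q$ is ultrametric, then $\pi_\varphi(Q)\le\pi_\delta(Q)$. In particular $\Delta\ge0$ on $[0,1]$.*

*(ii) If $\varphi\ne\pm\varphi_\delta$, then for each $q_0\in(0,1)$ there is $c>0$ such that $\Delta(q)\ge c\sqrt{1-q}$ on $[q_0,1]$.*

*Proof of (i).* Let $0=q_0<\dots<q_k=1$ include all entries of $Q$. The relations $Q_{ij}\ge q_l$ are nested equivalence relations. Attach an independent Gaussian of variance $q_l-q_{l-1}$ to each class at each level $l\ge1$. Summing over the classes that contain $i$ produces $g_i$.

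For a class $A$ at level $l$, let $\Pi_A^\varphi(h)$ be the probability that $\varphi(g_i)=1$ for all $i\in A$, given that the sum up to level $l$ equals $h$. We claim that there is a nonnegative, nondecreasing, convex Lipschitz function $F^A$ on $J_{1-q_l}$ such that
$$\Pi_A^{\varphi_\delta}=F^A(u_{1-q_l}),\qquad \Pi_A^\varphi\le F^A(v_{1-q_l}).$$
At level $k$, take $F^A(z)=(1+z)/2$. At a lower level,
$$\Pi_A=\prod_{A'}T_{q_{l+1}-q_l}\Pi_{A'},$$
where $A'$ runs over the subclasses of $A$ at level $l+1$. Lemma 4 applies to each factor. A product of nonnegative, nondecreasing, convex functions has the same three properties, so the claim follows by induction.

At level zero, evaluate at $h=0$, where $u_1=v_1=0$. This gives
$$\Pr[\text{all }\varphi(g_i)=1]\le\Pr[\text{all }\varphi_\delta(g_i)=1].$$
The right side equals $\pi_\delta(Q)$ because $\varphi_\delta$ is odd. Apply the same bound to $-\varphi$ and average. ∎

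Part (ii) is proved in Appendix B.

## 3. The Storage Problem

Let $S(j,k)$ be the solution set of $j$ random associations with activation $\varphi_\delta$ and $k$ with activation $\varphi$, where $j+k\le2N$. Put
$$\ell_0(S)=N^{-1}\log|S|,\qquad f(j,k)=\mathbb E\,\ell_0(S(j,k))^+ ,$$
where $z^+=\max(z,0)$. Error terms $o(1)$ are uniform in $j,k$, but may depend on the cutoff $\eta$ introduced below.

### 3.1 Adding One Constraint

**Lemma 6.** *For each $\eta>0$ there is $K=K(\eta)$ such that the following holds for $N\ge K$ and every balanced activation. Let $\mu$ be a probability measure on $\Sigma_N$ whose atoms are at most $e^{-\eta N}$. Let $Y$ be the $\mu$-measure of the configurations that fit a new random association. Then*
$$\Pr[Y<e^{-t}]\le K\exp(-t^{1/3}/K),\qquad 0\le t\le N .$$

Estimates of this kind, and the sharp threshold results that they yield, go back to [17–20]. Appendix C gives a short proof for all Borel activations.

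Set $\Lambda=\min(-\log Y,N)$. After enlarging $K$, both $\mathbb E\Lambda$ and $\mathbb E\Lambda^2$ are at most $K$. Write $\langle\cdot\rangle$ for the average over independent samples from $\mu$, and $Q_n$ for the overlap matrix of $n$ samples. Then $\mathbb E(1-Y)^n=\langle\pi_\varphi(Q_n)\rangle$.

For large $N$, a fixed partial sum of $-\log Y=\sum_n(1-Y)^n/n$ lies between $0$ and $\Lambda$. The series converges uniformly on $\{Y\ge e^{-t}\}$. Lemma 6 therefore gives
$$\mathbb E\Lambda=\sum_{n\le n_0}\frac{\langle\pi_\varphi(Q_n)\rangle}{n}+\text{error}, \tag{2}$$
where the error vanishes uniformly in $\mu$ as $N\to\infty$ and then $n_0\to\infty$.

Let $\chi=\chi_\eta$ be smooth and convex, with $\chi=0$ on $[-\infty,\eta]$ and $\chi'=1$ on $[2\eta,\infty)$. Thus $z^+-2\eta\le\chi(z)\le z^+$.

Take $\mu$ uniform on $S$. Adding one constraint decreases $\chi(\ell_0(S))$ by at most $\Lambda/N$, and leaves it unchanged if $\ell_0(S)\le\eta$. Consequently
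$$f(j+j',k+k')\ge f(j,k)-2\eta-K(\eta)\,(j'+k')/N. \tag{3}$$
The Efron–Stein inequality also gives $\operatorname{Var}\chi(\ell_0)\le2K/N$. Since $\eta$ is arbitrary,
$$\ell_0(S(j,k))^+-f(j,k)\longrightarrow0\quad\text{in probability, uniformly in } j,k. \tag{4}$$

For a single activation, let $P_\eta$ be the largest number of constraints at which $f\ge\eta$. By (4), w.h.p. there are solutions at $P_\eta$, and at most $e^{2\eta N}$ solutions at $P_\eta+1$. Each solution survives a further constraint with probability $1/2$, and $3\log2>2$. Hence $P_\eta\le M_N\le P_\eta+3\eta N+2$ w.h.p.

We also have $\Pr[M_N\ge P]\le2^{N-P}$. It follows that $M_N/N$ concentrates around its mean, that $\alpha_c\le1$, and that
$$P_\eta/N-o(1)\le\alpha_{c,N}\le P_\eta/N+3\eta+o(1). \tag{5}$$
Finally, apply (3) from $f(0,0)=\log2$ with cutoff $1/10$. This gives an absolute constant $a>0$ such that $P_\eta\ge3aN$ for all $\eta\le1/5$ and large $N$.

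### 3.2 Exchanging One Constraint

We use the following consequence of Panchenko's theorems. There is a random function $H$ on $\Sigma_N$, independent of the data and satisfying $|H|\le N^{4/5}$, with the following property. Let $\langle\cdot\rangle_S$ denote sampling from $S$ with weights $e^{H}$, and let $R_{ij}$ be the overlaps of the samples. Then for every $\varepsilon>0$,
$$\sup_{S\ne\emptyset}\ \mathbb E\big\langle \mathbf 1\{R_{12}<-\varepsilon\}+\mathbf 1\{R_{12}<\min(R_{13},R_{23})-\varepsilon\}\big\rangle_S\longrightarrow0. \tag{6}$$

To obtain $H$, take the Gaussian perturbation in [21, (1.1)] with strength $N^{1/4}$. Its variance is at most $N^{1/2}$, so $|H|\le N^{4/5}$ w.h.p. by a union bound. Replace it by zero otherwise.

Theorem 2 of [21] gives the Ghirlanda–Guerra identities on average over auxiliary parameters, with a vanishing error that is uniform in the reference measure. If (6) failed, we could fix those parameters and extract a limiting overlap array that satisfies the identities but is not ultrametric or has negative entries. This is excluded by Panchenko's ultrametricity theorem and Talagrand's positivity principle [22, Ch. 2].

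Write $R=R_{12}$, and define
$$\ell(S)=\frac1N\log\sum_{w\in S}e^{H(w)},\qquad \Psi(j,k)=\mathbb E\,\chi\big(\ell(S(j,k))\big).$$
Since $\ell$ and $\ell_0$ differ by at most $N^{-1/5}$, we have $f-2\eta-o(1)\le\Psi\le f+o(1)$.

**Lemma 7.** *For $S=S(j,k)$ with $j+k<2N$,*
$$N\big[\Psi(j,k+1)-\Psi(j+1,k)\big]\ge\tfrac18\,\mathbb E\big[\chi'(\ell(S))\langle\Delta(R^+)\rangle_S\big]-o(1).$$

*Proof.* Both systems on the left arise by adding one constraint to $S$. Condition on $S$ and $H$. If $\ell(S)\le\eta$, both values of $\chi$ vanish. Otherwise the Gibbs measure has atoms at most $e^{-\eta N/2}$, and Lemma 6 applies.

Since $\ell<1$, the new value of $\chi$ is
$$\chi(\ell-\Lambda/N)=\chi(\ell)-\chi'(\ell)\Lambda/N+O(\Lambda^2/N^2).$$
By (2), the left side of the lemma equals, up to a vanishing error,
$$\sum_{n\le n_0}\frac1n\,\mathbb E\big[\chi'(\ell)\,\langle\pi_\delta(Q_n)-\pi_\varphi(Q_n)\rangle_S\big].$$
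The function $\pi_\delta-\pi_\varphi$ is continuous on the compact set of $n\times n$ correlation matrices. It is nonnegative on the ultrametric ones, by Proposition 5. Hence (6) shows that each term is at least $-o(1)$. The term $n=2$ is $\frac18\mathbb E[\chi'(\ell)\langle\Delta(R^+)\rangle_S]+o(1)$. Let $n_0\to\infty$ after $N\to\infty$. ∎

Since $\Delta(0)=0$, a strict gain requires overlaps away from zero. They are supplied by the nonzero first Hermite coefficient of the square wave, which [1] relates to the barycenter of the patterns. We set $\langle|R|\rangle_\emptyset=1$.

**Lemma 8.** *There is $c_1=c_1(\delta)>0$ such that $\mathbb E\langle|R|\rangle_{S(j,k)}\ge c_1$ for large $N$, whenever $j\ge aN$ and $j+k<2N$.*

*Proof.* Put $S=S(j,k)$, $S'=S(j+1,k)$ and $\varrho=\mathbb E\langle|R|\rangle_S$. For the square wave constraints write $g_\nu(w)=y^\nu w\cdot x^\nu/\sqrt N$. These constraints read $\varphi_\delta(g_\nu)=1$. Let $g=g_{j+1}$ and
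$$Y=\langle\mathbf 1\{\varphi_\delta(g)=1\}\rangle_S,\qquad X=\langle g\,\mathbf 1\{\varphi_\delta(g)=1\}\rangle_S .$$
Given $H$ and a nonempty $S$, their means are $1/2$ and $\tau=u_1'(0)/2>0$. By Hermite expansion, both variances are at most $\langle|R|\rangle_S$.

Outside an event of probability $C\varrho$, we therefore have $S\neq\emptyset$, $Y\ge1/4$ and $X\ge\tau/2$. In that case $\langle g\rangle_{S'}=X/Y\ge\tau/2$ and $\langle|R|\rangle_{S'}\le16\langle|R|\rangle_S$. In particular,
$$\mathbb E\langle|R|\rangle_{S'}\le(16+C)\varrho .$$
By exchangeability and Markov's inequality, with probability at least $1-2C\varrho$, at least half of the indices $\nu\le j+1$ satisfy $\langle g_\nu\rangle_{S'}\ge\tau/2$. The Gaussian matrix with rows $y^\nu x^\nu$ has norm at most $3\sqrt N$ w.h.p. On both events,
$$\frac{aN\tau^2}{8}\le\sum_\nu\langle g_\nu\rangle_{S'}^2\le9\,\|\langle w\rangle_{S'}\|^2=9N\langle R\rangle_{S'} .$$
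Hence $(16+C)\varrho\ge(a\tau^2/72)(1-2C\varrho-o(1))$, which proves the lemma. ∎

### 3.3 Satisfiability Threshold

We prove Theorem 1(a). The difficulty is that the entropy vanishes at the capacity, and the gain in Lemma 7 may vanish with it. The square root in Proposition 5(ii) makes the gain vanish slowly enough. The constants $c,c_2,c_3$ below do not depend on $\eta$.

Fix $\eta\le1/35$. Let $P=P_{7\eta}$ for the square wave, and put $\Psi_k=\Psi(P-k,k)$. Then $\Psi_0\ge5\eta-o(1)$. Lemma 7 gives $\Psi_{k+1}\ge\Psi_k-o(1/N)$, so $\Psi_k\ge4\eta$ for all $k\le P$ when $N$ is large.

Let $k<aN$ and $S=S(P-k-1,k)$. Removing a constraint increases $f$. By (4), we therefore have $\ell(S)\ge\frac34\Psi_k$ w.h.p. On this event $\chi'(\ell(S))=1$, and the Gibbs measure has atoms at most $e^{-N\Psi_k/2}$.

For small $\varepsilon$, at most $\exp(CN\varepsilon^{3/4})$ configurations have overlap greater than $1-\varepsilon$ with a given one. Taking $\varepsilon=c\Psi_k^{4/3}$ with $c$ small, we obtain
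$$R\le1-c\Psi_k^{4/3}\quad\text{w.h.p.}$$
By Lemma 8 and (6), we also have $R\ge c_1/2$ with probability at least $c_1/2-o(1)$. Proposition 5(ii) and Lemma 7 now give, for large $N$,
$$\Psi_{k+1}\ge\Psi_k+\frac{c_2}{N}\Psi_k^{2/3},\qquad k<aN .$$
Here the error terms have been absorbed using $\Psi_k\ge4\eta$.

Each of these steps increases $\Psi_k^{1/3}$ by at least $c_2/(4N)$. The remaining steps decrease $\Psi_k$ by at most $o(1)$ in total. Therefore
$$f(0,P)\ge s_0:=(c_2a/6)^3,$$
and $s_0$ does not depend on $\eta$.

Apply (3) with cutoff $s_0/4$. It gives $c_3>0$ such that $f(0,P+\lfloor c_3N\rfloor)\ge s_0/4$. Using (5) for both activations,
$$\alpha_{c,N}(\varphi)\ge P/N+c_3-o(1)\ge\alpha_{c,N}(\varphi_\delta)-21\eta+c_3-o(1).$$
Choosing $\eta\le c_3/42$ completes the proof. ∎

### 3.4 Overlap Gap

The matrix $Q$ whose off-diagonal entries all equal $q\ge0$ is ultrametric. The expected number of $m$-tuples of solutions at mutual overlap $q$ equals the number of such tuples in $\Sigma_N$ multiplied by $\pi_\varphi(Q)^P$. Proposition 5(i) proves Theorem 1(b).

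Thus the annealed $m$-OGP thresholds of [1] are upper bounds for those of every activation with $b(\varphi)\le b_\delta$. Together with part (a), this shows that the square wave has the narrowest window between the annealed OGP threshold and the capacity.

### 3.5 The Small $\delta$ Limit

Fix $\eta>0$, and let $\mu$ be as in Lemma 6. By counting, there is $r=r(\eta)<1$ such that $\langle\mathbf 1\{|R|>r\}\rangle=o(1)$. For the square wave, $\mathbb EY=1/2$ and
$$4\operatorname{Var}Y=\langle C_\delta(R)\rangle\le C_\delta(r)+o(1)\le\|u_{1-r}\|_\infty^2+o(1).$$
The norm tends to zero with $\delta$, while $\mathbb E\Lambda^2\le K(\eta)$ uniformly in $\delta$. Hence $\mathbb E\Lambda\le\log2+\eta$ for small $\delta$ and large $N$.

We may then replace $K(\eta)$ by $\log2+\eta$ in (3) for square wave constraints. By (5),
$$\alpha_c(\varphi_\delta)\ge\frac{\log2-3\eta}{\log2+\eta}.$$
Thus $\alpha_c(\varphi_\delta)\to1$, as argued in [1] by a second-moment calculation.

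## 4. The Teacher-Student Problem

Assume now that $\varphi$ is continuous almost everywhere.

### 4.1 The Teacher Threshold

Let $\mathsf h$ be the binary entropy in nats, and define
$$\psi(r)=\mathbb E\log\cosh(r+\sqrt rZ)-\frac r2,\qquad G_S(q)=\log2+\inf_{r\ge0}\Big\{\psi(r)-\frac{rq}2\Big\},$$
$$\mathcal H_\varphi(q)=\mathbb E\,\mathsf h\Big(\frac{1+v_{1-q}(\sqrt qZ)}2\Big).$$
Theorem 1 of [6], for the Rademacher prior and a noiseless discrete channel, states that the solution set $S$ at $P=\lfloor\alpha N\rfloor$ satisfies
$$\lim_N\frac1N\,\mathbb E\log|S|=\sup_{0\le q\le1}\{G_S(q)-\alpha\mathcal H_\varphi(q)\}. \tag{7}$$

We record the behavior at the endpoints. The function $\psi$ is convex and equals $r^2/4+o(r^2)$ near zero. Therefore $G_S(q)=\log2-o(q)$ as $q\to0$. Using $\log(1+z)\le\sqrt z$,
$$0\le G_S(q)\le\inf_{r\ge0}\Big\{e^{-r/2}+\frac{r(1-q)}2\Big\}=(1-q)\Big(1+\log\frac1{1-q}\Big).$$
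Next we use the expansion
$$\mathsf h\Big(\frac{1+z}2\Big)=\log2-\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}. \tag{8}$$
Proposition 5 with $\delta=\infty$ gives $|C_\varphi(q)|\le C_\varphi(|q|)\le\frac2\pi\arcsin|q|$. Hence, for $q\in[0,1]$,
$$\mathcal H_\varphi(q)\ge(1-C_\varphi(q))\log2\ge c\sqrt{1-q} \tag{9}$$
with an absolute constant $c$. The ratio $G_S/\mathcal H_\varphi$ is therefore continuous on $[0,1)$, equals $1$ at zero, and tends to zero at $q=1$, uniformly in $\varphi$.

**Lemma 9.** $\displaystyle\alpha_T(\varphi)=\max_{0\le q<1}G_S(q)/\mathcal H_\varphi(q)$.

*Proof.* Call the maximum $\alpha_*$. For $\alpha<\alpha_*$, the limit (7) is positive. Since $\log|S|\le N\log2$, there are exponentially many solutions with probability bounded away from zero.

Let $\alpha>\alpha'>\alpha_*$. At density $\alpha'$, the limit (7) vanishes, so $|S|=e^{o(N)}$ w.h.p. A configuration at overlap $q$ with $w^*$, and Hamming distance $d$ from $\{\pm w^*\}$, fits a new example with probability
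$$\frac{1+C_\varphi(q)}2\le1-\frac{\arccos|q|}\pi\le1-\frac2\pi\sqrt{d/N}.$$
For any fixed $\varepsilon>0$, the remaining $(\alpha-\alpha')N$ examples therefore remove all solutions with $d\ge\varepsilon N$ w.h.p. The expected number of solutions with $1\le d<\varepsilon N$ is at most
$$2\sum_{1\le d<\varepsilon N}(eN/d)^d\exp\big(-c\,\alpha\sqrt{dN}\big).$$
This tends to zero when $\varepsilon$ is small. ∎

### 4.2 Comparison of the Thresholds

We prove Theorem 1(c). Write $\mathcal H_\delta=\mathcal H_{\varphi_\delta}$. Apply Lemma 4 to each power in (8), with $s=1-q$, $t=1$ and $h=0$. Keeping the difference of the quadratic terms gives
$$\mathcal H_\varphi(q)\ge\mathcal H_\delta(q)+\tfrac12\Delta(q).$$
Let $q_*$ attain the maximum in Lemma 9 for $\varphi$. If $q_*>0$, then $\Delta(q_*)>0$ by Proposition 5(ii), and so $\alpha_T(\varphi)<\alpha_T(\varphi_\delta)$.

If $q_*=0$, then $\alpha_T(\varphi)=1$. On the other hand,
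$$\mathcal H_\delta(q)\le\log2-\tfrac12C_\delta(q)\le\log2-\tfrac12u_1'(0)^2q,$$
while $G_S(q)=\log2-o(q)$. Hence $\alpha_T(\varphi_\delta)>1$, and the inequality is again strict. ∎

### 4.3 The Small $\delta$ Limit

By (9), $\mathcal H_\delta\to\log2$ uniformly on compact subsets of $[0,1)$ as $\delta\to0$. Near $q=1$, the ratio in Lemma 9 is below $1$ for every activation. Since $G_S\le\log2$, we obtain $\alpha_T(\varphi_\delta)\to1$.

The monotonicity in Corollary 2 follows from Theorem 1 with $\varphi=\varphi_{\delta'}$ and $\delta'<\delta$. This completes the proof of the corollary.

Our results do not order the algorithmic thresholds. The recovery threshold of message passing depends on the derivative of $\mathcal H_\varphi$, which our inequality does not control. The calculations in [1] show that this threshold is not monotone in $\delta$.

## References

1. M. Benedetti, A. Bogdanov, E. M. Malatesta, M. Mézard, G. Perrupato, A. Rosen, N. I. Schwartzbach, R. Zecchina. Overlap gap and computational thresholds in the square wave perceptron. arXiv:2506.05197.
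2. W. Krauth, M. Mézard. Storage capacity of memory networks with binary couplings. *J. Physique* 50, 1989.
3. J. Ding, N. Sun. Capacity lower bound for the Ising perceptron. STOC 2019.
4. B. Huang. Capacity threshold for the Ising perceptron. FOCS 2024.
5. Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.
6. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 2019.
7. G. J. Bex, R. Serneels, C. Van den Broeck. Storage capacity and generalization error for the reversed-wedge Ising perceptron. *Phys. Rev. E* 51, 1995.
8. OpenAI. The free energy of the Ising random perceptron. Preprint, September 2026.
9. H.-B. Chen, J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.
10. C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1985.
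11. J. Neeman. A multidimensional version of noise stability. arXiv:1307.8082.
12. G. Kindler, R. O'Donnell, D. Witmer. Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167.
13. B. Hajek. Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete* 68, 1985.
14. R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201, 2015.
15. Nguyen Thi Thien Hoa. An extremal problem for classes of convolutions that do not increase variation. *Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.*, no. 5, 1982.
16. S. Heilman. A periodic isoperimetric problem related to the Unique Games Conjecture. arXiv:1708.00917.
17. M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. II. Springer, 2011.
18. C. Xu. Sharp threshold for the Ising perceptron model. *Ann. Probab.* 49, 2021.
19. E. Bolthausen, S. Nakajima, N. Sun, C. Xu. Gardner formula for Ising perceptron models at small densities. COLT 2022.
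20. S. Nakajima, N. Sun. Sharp threshold sequence and universality for Ising perceptron models. SODA 2023.
21. D. Panchenko. A note on Talagrand's positivity principle. arXiv:0708.2453.
22. D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.
23. S. Karlin, J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.
24. G. Pólya. Qualitatives über Wärmeausgleich. *Z. Angew. Math. Mech.* 13, 1933.
25. B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.

## Appendix A. Proof of the Gradient Comparison

Let $\delta<\infty$. We must show that $(T_sf(h),(T_sf)'(h))$ belongs to
$$\mathcal K_s=\{(z,p):z\in J_s,\ |p|\le\sigma_s(z)\}.$$
This compact set contains the origin in its interior. Its boundary is the curve $\{(u_s(\theta),u_s'(\theta)):\theta\in\mathbb R\}$.

*Periodic functions.* Suppose first that $f$ has period $2n\delta$, with $\|f\|_\infty<1$ and $\|T_1f\|_\infty<b_\delta$. For any $\theta$, the function $d=\varphi_\delta(\cdot+\theta)-f$ has exactly $2n$ sign changes per period. The function $T_1d$ has at least $2n$, since its signs alternate at the extrema of $u_1(\cdot+\theta)$.

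Heat flow on a circle does not increase the number of sign changes [24]. Hence $T_sd$ has exactly $2n$ for every $s\in(0,1]$. The same holds after any sufficiently small uniform perturbation of $f$ with the same period.

Suppose that the analytic function $T_sd$ has a multiple zero at $h_0$. If its order is even, add a small constant to $f$. If its order is odd, add a small multiple of $\sin(\pi(h-h_0)/(n\delta))$. Both are eigenfunctions of $T_s$. With a suitable sign, the perturbation creates two new sign changes near $h_0$ and preserves the others. This is a contradiction.

Since $\theta$ is arbitrary, $(T_sf(h),(T_sf)'(h))$ never lies on $\partial\mathcal K_s$. The same is true for $\lambda f$, for every $\lambda\in[0,1]$. By connectedness the point lies in $\mathcal K_s$.

*General functions.* Fix $\lambda<1$ and put $L=n\delta$. Let $f_n$ be the $2L$-periodic extension of $\lambda(1-|h|/L)f(h)$ from $[-L,L]$. For $|h|\le L$ and every $h'\in\mathbb R$,
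$$|f_n(h')-\lambda(1-|h|/L)f(h')|\le2|h-h'|/L .$$
Thus $\|T_1f_n\|_\infty\le\lambda b_\delta+2/L$, and the periodic case applies for large $n$. Let $n\to\infty$ and then $\lambda\uparrow1$.

*The case $\delta=\infty$.* The claim is trivial if $f\equiv\pm1$. Otherwise choose $\theta$ with $u_s(\theta)=T_sf(h)$. For either sign,
$$\big[\mathrm{sgn}(\theta+\sqrt sZ)-f(h\pm\sqrt sZ)\big](\theta+\sqrt sZ)\ge0 .$$
The bracket has mean zero. Taking expectations gives $u_s'(\theta)\ge\pm(T_sf)'(h)$. ∎

## Appendix B. The Strict Gain for Two Clones

Let $\varphi\ne\pm\varphi_\delta$. We first show that $D_r>0$ almost everywhere, for each $r\in(0,1)$.

The operator $T_r$ is injective on bounded functions, so the analytic function $v_r$ is nonconstant. Outside the discrete set where $v_r'=0$, Lemma 3 places $v_r$ in the interior of $J_r$, and $D_r$ is analytic. If $D_r$ vanished on a set of positive measure, we would have $v_r'=\pm\sigma_r(v_r)$ on an interval.

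This would give $v_r(h)=u_r(\pm h+\theta)$ on that interval, and hence everywhere. By injectivity, $\varphi=\varphi_\delta(\pm\,\cdot+\theta)$. Balance then gives $u_1(\theta)=0$, so $\theta\in\delta\mathbb Z$, or $\theta=0$ if $\delta=\infty$. This contradicts $\varphi\ne\pm\varphi_\delta$.

Now put $s=1-q\in(0,1)$. We have $C_\varphi(q)=T_q[v_s^2](0)$. Inequality (1) with $F(z)=z^2$ gives
$$\Delta(1-s)\ge\frac12\int_s^1T_{1-r}\big[F_{s,r}''(v_r)D_r\big](0)\,dr,\qquad F_{s,r}(u_r)=T_{r-s}[u_s^2]. \tag{10}$$
In the interior of $J_r$, the function $F_{s,r}$ is convex, analytic, even and nonconstant. Its second derivative is therefore positive outside a discrete set. It follows that $F_{s,r}''(v_r)>0$ almost everywhere, and so $\Delta(q)>0$ for $0<q<1$.

It remains to consider $s\to0$. We have
$$|u_s(h)-\varphi_\delta(h)|\le2\Pr\big[\sqrt s|Z|\ge\operatorname{dist}(h,\delta\mathbb Z)\big].$$
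Near each jump, $u_s(j\delta+\sqrt s z)\to\pm T_1\mathrm{sgn}(z)$. Hence the measures $s^{-1/2}(1-u_s^2)\,dh$ have uniformly bounded mass on unit intervals, and converge vaguely to a mass $c_0>0$ at each jump. For $\delta=\infty$, the only jump is at zero.

Writing $k_r$ for the Gaussian density of variance $r$, we obtain
$$s^{-1/2}\big(T_{r-s}[u_s^2]-1\big)\longrightarrow-c_0\sum_jk_r(\cdot-j\delta)=:\bar F_r(u_r),$$
locally uniformly together with two derivatives. Thus $s^{-1/2}F_{s,r}''\to\bar F_r''$ in the interior of $J_r$.

The limit $\bar F_r$ is again convex, analytic, even and nonconstant, so $\bar F_r''(v_r)D_r>0$ almost everywhere. Fatou's lemma in (10) gives
$$\liminf_{s\to0}\Delta(1-s)/\sqrt s>0 .$$
Continuity of $\Delta$ now proves Proposition 5(ii). ∎

## Appendix C. The Cost of a Hard Constraint

We prove Lemma 6. The idea is that the law of the pre-activation under $\mu$ is close to an analytic density, which cannot be too small on a set of positive measure. Constants depend only on $\eta$.

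Condition on the label. Then $Y=\langle\mathbf 1_A(g)\rangle$, where $g(w)=w\cdot x/\sqrt N$ and $A$ has standard Gaussian measure $\gamma(A)=1/2$. The set $E=A\cap[-1,1]$ has Lebesgue measure greater than $2/5$.

By counting, choose $r\in(0,1)$ such that $\langle\mathbf 1\{|R|>r\}\rangle\le e^{-\eta N/2}$. Let $n$ be the largest integer with $r^n\ge e^{-\eta N/2}$, so that $n\ge cN$.

Let $h_k$ be the orthonormal Hermite polynomials, and put $\xi_k=\langle h_k(g)\rangle$. These random variables are orthogonal, with $\xi_0=1$ and
$$\mathbb E\xi_k^2=\langle R^k\rangle\le2r^{\min(k,n)} .$$
Set $\rho=\sum_{k\le n}\xi_kh_k$. For deterministic $f\in L^2(\gamma)$, the difference $\langle f(g)\rangle-\int f\rho\,d\gamma$ has second moment at most $2r^n\|f\|^2$. Apply this to $f=\mathbf 1_Eh_k$, multiply by $\xi_k$, and sum over $k\le n$. Cauchy–Schwarz gives
$$\mathbb E\Big|\langle(\mathbf 1_E\rho)(g)\rangle-\int_E\rho^2\,d\gamma\Big|\le Cr^{n/2}. \tag{11}$$

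Let $W=\sum_{k\le n}r^{-k/2}\xi_k^2$, so that $\mathbb EW\le C$. Fix $1\le s\le N^{1/3}$, and work on the event $W\le e^s$, whose complement has probability at most $Ce^{-s}$. Cauchy–Schwarz and Mehler's formula give
$$|\rho(z)|^2\le W\sum_kr^{k/2}|h_k(z)|^2\le Ce^{s+C|z|^2},\qquad z\in\mathbb C .$$
Also $\int\rho\,d\gamma=1$ and $\int\rho^2d\gamma\le e^s$. The Gaussian tail bound therefore gives a real $z_0$ with $|z_0|\le C\sqrt s$ and $\rho(z_0)\ge1/2$.

We use Cartan's estimate [25, Lecture 11]. Let $f$ be entire with $f(0)=1$, let $L>0$, and put $M=\max_{|z|\le2eL}|f(z)|$. For $0<\varepsilon<1/2$,
$$\log|f(z)|\ge-C\log(1/\varepsilon)\log M$$
on $|z|\le L$, outside discs whose radii sum to at most $\varepsilon L$. The constant here is absolute.

Apply this to $f=\rho(z_0+\cdot)/\rho(z_0)$, with $L=|z_0|+1$ and $\varepsilon L=1/10$. Since $\log M\le Cs$, we obtain $|\rho|\ge e^{-Cs^2}$ on $[-1,1]$ outside a set of length $1/5$. Hence $\int_E\rho^2d\gamma\ge e^{-Cs^2}$.

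By (11) and Markov's inequality, outside a further event of probability $Cr^{n/4}$,
$$Y\max_{[-1,1]}|\rho|\ge e^{-Cs^2}-r^{n/4}.$$
The maximum is at most $e^{Cs}$, and the last term is negligible because $s^2\le N^{2/3}$. Thus
$$\Pr[Y<e^{-Cs^2}]\le Ce^{-s},\qquad 1\le s\le N^{1/3}.$$
Taking $s=t^{1/3}/C$ proves the lemma, after enlarging $K$ to cover bounded $t$. ∎
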